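\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]

\newcommand{\ol}{\overline}
\newcommand{\slice}[3]{\langle #1,\, #2 : #3\rangle}
\newcommand{\Emb}{\mathrm{Emb}}
\newcommand{\NF}{\mathrm{NF}}

\title{Semantic Trees for a Graph Calculus for Predicate Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of soundness and completeness for the refutation graph calculus of
Veloso and Veloso for first-order logic without function symbols, with two misprinted
conversion rules corrected. All expansions are listed in advance, and K\H{o}nig's lemma shows
that finitely many of them suffice. In positive arity this gives their theorem as stated.
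In arity $0$ their statement needs an amendment: the printed expansion rule fails to refute
exactly those null basic graphs that are true in a structure with empty universe.
If the rule may introduce a new name, no exception remains.
\end{abstract}

\section{Introduction}\label{sec:intro}

We give a simpler proof of the main theorem on the graph calculus of Veloso and
Veloso~\cite[Theorem~4.1]{VV13}. The calculus aims to show that an expression is \emph{null},
i.e.\ empty in all models. One converts the expression to a finite set of basic slices, and
then splits these into cases, by \emph{expansion}, until each case displays a conflict.
The theorem asserts that this can be done precisely for the null expressions.

The proof in~\cite{VV13} separates the slices that can be refuted from those that cannot,
selects a chain of the latter, and reads a model from its co-limit. Expansion can merge names,
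so the chain is connected by morphisms, and the requirements still to be met have to be carried
along them. We do without this construction. An expansion asks a yes-or-no question, and we fix
the list of all questions, with names for their witnesses, \emph{before any is answered}.
For a null slice with at least one name, every way of answering the whole list contains a
conflict. Each conflict rests on finitely many answers, so K\H{o}nig's lemma yields a finite
derivation. This adapts the semantic trees of Robinson~\cite{Rob68} and of Kowalski and
Hayes~\cite{KH69}. K\H{o}nig's lemma is the only result that we use without proof.

Two points in~\cite{VV13} need correction, whatever the proof. First, two conversion rules are
misprinted (see~\ref{sub:conv}). Second, completeness as printed is false for some $0$-ary
expressions, since the expansion rule cannot exploit the fact that models are non-empty
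(Example~\ref{ex:empty}). We prove it for every basic graph for which it is true, which
includes all those of positive arity. We also prove it without exception when expansion may use
a new name, as it does in the soundness lemma for that rule~\cite[Lemma~4.2]{VV13}.

Section~\ref{sec:motiv} shows the idea on two examples. Section~\ref{sec:lang} recalls the
language. Section~\ref{sec:calc} recalls the rules and proves the theorem; the new argument is
Proposition~\ref{prop:main}. Section~\ref{sec:concl} compares it with earlier work.

\section{Motivation}\label{sec:motiv}

Two small refutations will show what the proof has to handle (see Section~\ref{sec:lang} for
the definitions).

A slice $\slice{N}{A}{\hat t}$ holds of a list of values for $\hat t$ when the names in $N$ can
be given values meeting all the constraints in $A$. A bar denotes complement, and $\lambda$ is
the empty list. An expansion asks whether a slice $T$ holds of a list $v$. The answer `no' adds
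the arc $\ol T/v$, and the answer `yes' attaches a copy of $T$ at $v$. A conflict consists of an
arc $\ol T/v$ together with an image of $T$ at $v$.

\begin{Exmpl}
An answer may merge names. Let
\[
P=\slice{\{x\}}{\{p/x\}}{x},\qquad I=\slice{\{x\}}{\emptyset}{xx},\qquad
D=\slice{\{x,y\}}{\{\ol I/xy\}}{xy}.
\]
The arcs $p/u$, $\ol P/v$ and $\ol D/uv$ express $p(u)$, $\neg p(v)$ and
$\neg\neg\,u\doteq v$. Ask whether $I$ holds of $uv$. After `no' there is an image of $D$ at
$uv$. After `yes' the names $u$ and $v$ coincide, and there is an image of $P$ at $v$.
\end{Exmpl}

\begin{Exmpl}
A question may mention a witness for an earlier one. Let
\[
T=\slice{\{x,y\}}{\{r/xy\}}{x},\quad Q=\slice{\{x\}}{\{\ol T/x\}}{\lambda},\quad
P=\slice{\{x,y,z\}}{\{r/xy,r/yz\}}{\lambda}.
\]
The slice $\slice{\{o\}}{\{\ol Q/\lambda,\ol P/\lambda\}}{o}$ says that everything has an
$r$-successor, although no two $r$-steps are consecutive. Ask whether $T$ holds of $o$, reserving
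names $x_0,y_0$ for its copy. Then ask whether $T$ holds of $y_0$, reserving $x_1,y_1$.
The second question seems to make sense only after a first `yes'. To remove this dependence,
we let `no' identify the reserved names with $o$. The refutation becomes a truth table:
\[
\begin{array}{l|l|l|c}
\text{answers}&\text{identifications}&\text{new arcs}&\text{image of}\\ \hline
\text{yes, yes}& x_0=o,\ x_1=y_0 & r/o\,y_0,\ r/y_0\,y_1 & P\\
\text{yes, no}& x_0=x_1=y_1=o & r/o\,y_0,\ \ol T/y_0 & Q\\
\text{no, yes}& x_0=y_0=x_1=o & \ol T/o,\ r/o\,y_1 & Q\\
\text{no, no}& x_0=y_0=x_1=y_1=o & \ol T/o & Q
\end{array}
\]
\end{Exmpl}

\section{Graph Language}\label{sec:lang}

This section recalls from~\cite{VV13} the objects and their meaning (in~\ref{sub:syn}), and then
the few constructions that we need (in~\ref{sub:con}).

Fix an infinite linearly ordered set of \emph{names} and a set of predicate symbols, including
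equality $\doteq$. There are no function symbols. Formulas are built with
$\bot,\neg,\land,\lor,\to,\exists,\forall$; they have names in their free places and variables in
their bound places. We write $\NF[\varphi]$ for the set of names of a formula $\varphi$,
$\vec W$ for the increasing list of a finite set $W$ of names, and $\underline v$ for the set of
entries of a list $v$. Functions act on lists entry by entry.

\subsection{Syntax and semantics}\label{sub:syn}

The following clauses generate the objects simultaneously.
\begin{description}
\item[$(E)$] The $n$-ary \emph{expressions} are the $n$-ary predicate symbols, slices and graphs,
the formulas having $n$ names, and the complements $\ol E$ of $n$-ary expressions.
\item[$(a)$] An \emph{arc} $E/v$ has an $m$-ary expression $E$, its \emph{label}, and a list $v$
of $m$ names.
\item[$(\Sigma)$] A \emph{sketch} $\langle N,A\rangle$ has a set $N$ of names and a set $A$ of
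arcs whose lists are over $N$.
\item[$(S)$] An $n$-ary \emph{slice} $S=\slice{N_S}{A_S}{\hat s}$ is a finite sketch with a
\emph{distinguished list} $\hat s\in N_S^{\,n}$. It is \emph{nameless} if $N_S=\emptyset$, which
forces $n=0$.
\item[$(G)$] The $n$-ary \emph{graphs} are the finite sets of $n$-ary slices. We identify $S$
with $\{S\}$.
\end{description}
The slice $S+E/v$ results from $S$ by adding the arc $E/v$ and the names in $v$.

A \emph{structure} has a universe $M$ and a relation of the proper arity for each predicate
symbol, with the identity for $\doteq$. It is a \emph{model} if $M\neq\emptyset$. In a model, each
$n$-ary expression $E$ has a relation $[E]\subseteq M^n$. That of a predicate symbol is given.
That of a formula consists of the values of its names, in increasing order, that make it true.
An assignment $g:N\to M$ \emph{satisfies} $E/v$ if $g(v)\in[E]$, and satisfies a sketch or slice
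if it satisfies all its arcs. The remaining clauses are
\[
[\ol E]=M^n\setminus[E],\qquad
[S]=\{g(\hat s): g:N_S\to M\text{ satisfies }S\},\qquad
[G]=\bigcup_{S\in G}[S].
\]
An expression is \emph{null} if its relation is empty in all models.

For expressions containing no formula, these clauses apply to $M=\emptyset$ as well. Call such a
graph $G$ \emph{vacuously true} if $[G]\neq\emptyset$ in some structure with empty universe.
This can happen only if $G$ has a nameless slice.

\subsection{Concepts and constructions}\label{sub:con}

We need conflicts, quotients and gluing.

A \emph{morphism} $\eta$ from one sketch to another maps names to names so that each arc $E/v$ of
the first gives an arc $E/\eta(v)$ of the second. A slice $T$ with distinguished list $\hat t$
\emph{occurs at} $v$ in $\Sigma$ if some morphism $\eta$ from the sketch of $T$ to $\Sigma$ has
$\eta(\hat t)=v$. A sketch or slice is \emph{zero} if it has an arc $\ol T/v$ such that the slice
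$T$ occurs in it at $v$. A \emph{zero graph} is a graph of zero slices.

\begin{Lem}\label{lem:zero}
A zero graph has the empty relation in every structure in which it is interpreted.
\end{Lem}
\begin{proof}
Suppose that $g$ satisfies a slice in which $T$ occurs at $v$ by $\eta$. Then $g\circ\eta$
satisfies $T$, so $g(v)\in[T]$. Hence $\ol T/v$ is not an arc of that slice.
\end{proof}

Let $R$ be a set of pairs of names of a sketch $\Sigma$, and let $\pi$ send each name to its class
under the equivalence relation generated by $R$. The \emph{quotient} $\Sigma\bmod R$ has these
classes as names, and has an arc $E/\pi(v)$ for each arc $E/v$ of $\Sigma$.\footnote{A class may be
represented by any of its members. As in~\cite{VV13}, the slices that we construct matter only up
to a bijective renaming of their names. Renaming, like copying, leaves labels untouched.}
Its satisfying assignments correspond, by composition with $\pi$, to those of $\Sigma$ that give
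equal values to the two names of each pair in $R$.

To \emph{glue} an $m$-ary slice $T$ onto $S$ at a list $v$ of $m$ names, add to $S$ the names in
$v$ and a copy $T'$ of $T$ on fresh names. Then take the quotient by the pairs $(v_i,\hat t'_i)$,
$1\le i\le m$, and distinguish the image of $\hat s$. The result is written $S^vT$; it is the
pushout of~\cite{VV13}. A satisfying assignment of $S^vT$ amounts to an assignment $g$ on
$N_S\cup\underline v$ satisfying $S$ and an assignment $h$ satisfying $T$, with $g(v)=h(\hat t)$.
Therefore
\begin{equation}\label{eq:glue}
[S^vT]=[S+T/v].
\end{equation}

\section{Graph Calculus}\label{sec:calc}

We turn to the rules: conversion $\rhd$ (in~\ref{sub:conv}) and expansion $\lhd$
(in~\ref{sub:der}). The theorem follows in~\ref{sub:compl}. A star denotes reflexive-transitive
closure. Rules may be used inside the contexts $\ol{\Box}$, $S+\Box/v$ and, for slices and graphs,
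$G\cup\Box$, nested to any depth.

\subsection{Conversion}\label{sub:conv}

Conversion leads to basic graphs. Recursively, a slice is \emph{basic} if all its labels are
basic, and the basic labels are the predicate symbols other than $\doteq$ and the complements of
basic slices. A graph is basic if its slices are.

In the eight \emph{formula rules}, $W$ is the set of names of the left-hand side. We write
$a[\varphi]$ and $\ol a[\varphi]$ for the arcs with labels $\varphi$ and $\ol\varphi$ on the
increasing list of the names of $\varphi$. In the quantifier rules, the list $x$ of variables
replaces the list $v$ of names.
\[
\begin{array}{lrcl}
(\alpha)& p(w)&\rhd&\slice{W}{\{p/w\}}{\vec W}\\[2pt]
(\bot)& \bot&\rhd&\{\ \}\\[2pt]
(\neg)& \neg\varphi&\rhd&\ol\varphi\\[2pt]
(\land)& \psi\land\theta&\rhd&\slice{W}{\{a[\psi],a[\theta]\}}{\vec W}\\[2pt]
(\lor)& \psi\lor\theta&\rhd&
 \{\slice{W}{\{a[\psi]\}}{\vec W},\ \slice{W}{\{a[\theta]\}}{\vec W}\}\\[2pt]
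(\to)& \psi\to\theta&\rhd&
 \{\slice{W}{\{\ol a[\psi]\}}{\vec W},\ \slice{W}{\{a[\theta]\}}{\vec W}\}\\[2pt]
(\exists^*)& \exists x\,\varphi[v/x]&\rhd&\slice{\NF[\varphi]}{\{a[\varphi]\}}{\vec W}\\[2pt]
(\forall^*)& \forall x\,\varphi[v/x]&\rhd&\ol{\slice{\NF[\varphi]}{\{\ol a[\varphi]\}}{\vec W}}
\end{array}
\]
Two of these correct misprints in~\cite{VV13}. There $(\alpha)$ distinguishes $w$ instead of
$\vec W$, which can change the relation and even its arity. Also, $(\to)$ is displayed with both
arcs in one slice, although the accompanying text and example use two slices, as above.

There are six further rules. Here $H$ is a graph, $S$ and $T$ are slices, and $w$ is a list of
distinct names of the appropriate length.
\[
\begin{array}{lrcl}
(\doteq)& \doteq&\rhd&\slice{\{u\}}{\emptyset}{uu}\\[2pt]
(\ol\cup)& \ol H&\rhd&\slice{\underline w}{\{\ol T/w: T\in H\}}{w}\\[2pt]
(\mathrm{dc})& \ol{\ol E}&\rhd&E\\[2pt]
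(\cup)& S+H/v&\rhd&\{S+T/v: T\in H\}\\[2pt]
(\mathrm{gl})& S+T/v&\rhd&S^vT\\[2pt]
(\uparrow)& E&\rhd&\slice{\underline w}{\{E/w\}}{w}
\end{array}
\]

\begin{Prop}\label{prop:conv}
From an $n$-ary expression $E$ one can compute a basic $n$-ary graph $E^b$ with $E\rhd^*E^b$.
\end{Prop}
\begin{proof}
Call an expression \emph{convertible} if it converts to a basic graph. Predicate symbols are
convertible, by $(\doteq)$ or $(\uparrow)$. So is the complement of a convertible expression, by
$(\ol\cup)$, and so is a graph of convertible slices.

A slice whose non-basic labels are convertible is convertible too, by induction on its number of
non-basic arcs. Indeed, remove one such arc to write the slice as $S+F/v$, and let $F\rhd^*H$ with
$H$ basic. Rules $(\cup)$ and $(\mathrm{gl})$ give $S+F/v\rhd^*\{S^vT:T\in H\}$. All non-basic
arcs of $S^vT$ come from $S$, so the induction hypothesis applies.

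The right-hand side of a formula rule is built, by these three operations, from predicate symbols
and formulas with fewer logical symbols. So all formulas are convertible, and then all
expressions are, by structural induction. Each step is effective and preserves arity.
\end{proof}

\subsection{Derivations}\label{sub:der}

The last rule splits a slice into two cases.
\begin{description}
\item[$(\lhd)$] $S\lhd\{S^vT,\ S+\ol T/v\}$, where $T$ is an $m$-ary slice and $v\in N_S^{\,m}$.
\end{description}
If $S$ and $T$ are basic, so are the two new slices. \emph{Derivability} is
${\vdash}=({\rhd}\cup{\lhd})^*$. By \emph{wide expansion} we mean the same rule with $v$ an
arbitrary list of $m$ names; it is used only where mentioned.

\begin{Lem}\label{lem:sound}
All rules, and wide expansion, preserve relations in every model. On expressions without
formulas, $\rhd$ and $\lhd$ also preserve relations in structures with empty universe.
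\end{Lem}
\begin{proof}
The relation of an expression is determined by those of its parts, so we may ignore contexts.
Each formula rule spells out the satisfaction clause for its left-hand side; a vacuous quantifier
can be dropped because $M\ne\emptyset$. Rules $(\doteq)$ and $(\mathrm{dc})$ are immediate.
In $(\ol\cup)$ and $(\uparrow)$, the relation of the slice is the intersection, within $M^n$, of
those of its labels. For $(\cup)$, an assignment satisfies $H/v$ iff it satisfies $T/v$ for some
$T\in H$. Rule $(\mathrm{gl})$ is~\eqref{eq:glue}. For expansion, use~\eqref{eq:glue} and the fact
that an assignment satisfies one of $T/v$ and $\ol T/v$. For wide expansion, first extend the
assignment to the new names. Only this extension and the formula rules use $M\neq\emptyset$.%
\footnote{If an expansion brings in a formula through $T$, give every formula the empty relation
when $M=\emptyset$. Each rule other than a formula rule still preserves relations, by the same
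argument.}
\end{proof}

\begin{Exmpl}\label{ex:empty}
Let $U=\slice{\{x\}}{\emptyset}{\lambda}$ and $S=\slice{\emptyset}{\{\ol U/\lambda\}}{\lambda}$.
The basic slice $S$ says that nothing exists. It is null, but vacuously true. No formula rule
applies to $S$ or to anything it converts to, and all other steps preserve relations in the empty
universe. By Lemma~\ref{lem:zero}, there is no derivation $S\rhd^*G\lhd^*H$ with $H$ zero.
So the completeness clause of~\cite[Theorem~4.1]{VV13} fails for $S$.
\end{Exmpl}

\subsection{Soundness and completeness}\label{sub:compl}

Soundness follows from Lemmas~\ref{lem:zero} and~\ref{lem:sound}. Completeness will take one more
lemma and one proposition.

Fix a basic slice $S$. Its \emph{embedded slices} are the slices $T$ such that $\ol T$ labels an
arc of $S$ or, recursively, of an embedded slice. They form a finite set $\Emb(S)$.
The \emph{$S$-labels} are their complements and the predicate symbols other than $\doteq$.
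A \emph{question over} a set $N$ of names is a pair $(T,v)$, with $T\in\Emb(S)$ of some arity $m$
and $v\in N^m$. A sketch $\langle N,A\rangle$ with only $S$-labels is \emph{saturated} if, for
each question $(T,v)$ over $N$, either $T$ occurs at $v$ or $\ol T/v\in A$.

\begin{Lem}\label{lem:nat}
If $\Sigma=\langle N,A\rangle$ is saturated and not zero, then the identity assignment satisfies
$\Sigma$ in a structure with universe $N$.
\end{Lem}
\begin{proof}
We arrange that $[F]=\{v: F/v\in A\}$ for every $S$-label $F$. For predicate symbols, take this as
the definition of the structure. For $F=\ol T$, assume it inductively for the labels of $T$.
The assignments satisfying $T$ are then exactly the morphisms from $T$ to $\Sigma$. So
$v\in[\ol T]$ iff $T$ does not occur at $v$. As $\Sigma$ is saturated and not zero, this holds iff
$\ol T/v\in A$.
\end{proof}

We use K\H{o}nig's lemma~\cite{Kon27} in this form: an infinite prefix-closed set of finite binary
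words contains all the finite prefixes of some infinite word.

\begin{Prop}\label{prop:main}
A null basic slice $S$ with at least one name expands to a zero graph, by expansions that use only
slices in $\Emb(S)$.
\end{Prop}
\begin{proof}
Fix a name $o$ of $S$.

\emph{Questions.} Start with a list of the questions over $N_0=N_S$, and go through it in order.
On reaching entry $(T_k,v_k)$, for $k=0,1,\dots$, take a copy $T_k'$ of $T_k$ on names outside
$N_k$. Add these names to $N_k$ to form $N_{k+1}$, and append the finitely many questions over
$N_{k+1}$ not yet listed. This produces a list of some length $L\le\omega$. Put
$N_\omega=\bigcup_kN_k$. Then each $v_k$ is over $N_k$, and every question over $N_L$ is listed.

\emph{Answers.} Let $c$ be a binary word of length $l\le L$. Starting from $A_S$ and $\emptyset$,
form a set $A_c$ of arcs and a set $R_c$ of pairs by adding, for each $k<l$:
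\[
\begin{array}{c|l|l}
 &\text{to }A_c&\text{to }R_c\\ \hline
c_k=1&\text{the arcs of }T_k'&
 \text{the pairs matching $v_k$ with the distinguished list of }T_k'\\
c_k=0&\text{the arc }\ol{T_k}/v_k&\text{the pairs $(x,o)$, for $x$ a name of }T_k'
\end{array}
\]
Let $\Sigma_c=\langle N_l,A_c\rangle\bmod R_c$, with projection $\pi_c$. For finite $c$, let $S_c$
be $\Sigma_c$ with distinguished list $\pi_c(\hat s)$; the empty word gives $S$. If $l<L$, the
names of $T_l'$ lie outside $N_l$. So appending $1$ to $c$ glues $T_l$ onto $S_c$ at $\pi_c(v_l)$,
while appending $0$ absorbs these names into the class of $o$ and adds only
$\ol{T_l}/\pi_c(v_l)$. That is,
\begin{equation}\label{eq:step}
S_c\lhd\{S_{c1},S_{c0}\}.
\end{equation}

\emph{Conflicts.} Let $c$ have length $L$. It answers every question over $N_L$, so $\Sigma_c$ is
saturated. Also, $\pi_c$ restricts to a morphism from $S$ to $\Sigma_c$. If $\Sigma_c$ were not
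zero, this morphism would satisfy $S$ in the structure of Lemma~\ref{lem:nat}, which is a model
because it contains $\pi_c(o)$. As $S$ is null, $\Sigma_c$ is zero.

A conflict in $\Sigma_c$ consists of an arc $\ol T/v$ and an occurrence of the finite slice $T$.
Choose representatives in $N_L$ and $A_c$ for the finitely many names and arcs involved.
They fit together into a conflict by virtue of finitely many equations $\pi_c(x)=\pi_c(y)$, each
of which follows from finitely many pairs in $R_c$. All these names, arcs and pairs are already
present for some finite prefix $d$ of $c$. So $S_d$ is zero.

\emph{Derivation.} Let $B$ be the set of finite words of length at most $L$ that have no prefix
$d$ with $S_d$ zero. We have just seen that every word of length $L$ has a finite prefix outside
$B$. Thus all words in $B$ are shorter than $L$, and $B$ is finite, by K\H{o}nig's lemma.
Starting from $S$, apply~\eqref{eq:step} for each $c\in B$, in order of length. Each remaining
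slice is an $S_d$ with $d\notin B$ and all proper prefixes of $d$ in $B$. Such a slice is zero.
\end{proof}

It remains to collect the results and to deal with nameless slices.

\begin{Thrm}\label{thm:main}
Let $E$ be an $n$-ary expression, and let $E^b$ be any basic graph with $E\rhd^*E^b$, such as that
of Proposition~\ref{prop:conv}.
\begin{description}
\item[$(\vdash)$] If some zero graph is derivable from $E$, then $E$ is null.
\item[$(\rhd^*;\lhd^*)$] Let $E$ be null. Then $E\rhd^*E^b\lhd^*H$ for some zero $n$-ary graph $H$
iff $E^b$ is not vacuously true. In particular, $H$ exists whenever $n\ge1$.
\item[$(\mathrm{wide})$] With wide expansion, $(\vdash)$ still holds, and such an $H$ exists for
every null $E$.
\end{description}
\end{Thrm}
\begin{proof}
Lemmas~\ref{lem:zero} and~\ref{lem:sound} give $(\vdash)$ for both forms of the rule. They also
show that a vacuously true graph does not expand by $\lhd$ to a zero graph.

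Now let $E$ be null. It suffices to expand each $S\in E^b$ to a zero graph. By
Lemma~\ref{lem:sound}, $S$ and all slices obtained from it by expansion are null. If $S$ has a
name, Proposition~\ref{prop:main} applies. So let $S$ be nameless.

With the wide rule, expand $S$ by $\slice{\{u\}}{\emptyset}{u}$ at a new name $u$. Both resulting
slices are basic and have a name, so Proposition~\ref{prop:main} applies to them.

With the rule $\lhd$, assume that $E^b$ is not vacuously true. Expand at $\lambda$ by each $0$-ary
$T\in\Emb(S)$ in turn, on all branches. Proposition~\ref{prop:main} applies to the resulting
slices that have a name. A nameless one is saturated, as all questions over $\emptyset$ have been
answered. It is therefore zero: otherwise it would be vacuously true by Lemma~\ref{lem:nat}, and
so would $E^b$ by Lemma~\ref{lem:sound}.
\end{proof}

\section{Conclusion}\label{sec:concl}

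We close with a summary and a comparison with earlier work.

Theorem~\ref{thm:main} covers every instance of the completeness statement of~\cite{VV13} that is
true, and all instances once expansion may introduce a name. The proof also supplies a fixed
strategy for a basic slice with a name: at depth $k$, expand each non-zero slice by the $k$th
question. This reaches a zero graph exactly when the slice is null. The set of predicate symbols
need not be countable, since only embedded slices are listed.

The only earlier proof of the theorem known to us is that of~\cite{VV13}, which builds on the
calculus for binary relations in~\cite{VV12}. From these papers we keep the natural model:
Lemma~\ref{lem:nat} corresponds to~\cite[Lemma~4.5]{VV13}, and is a form of Hintikka's
lemma~\cite{Smu68}. The arguments for soundness and conversion fill in those of~\cite{VV13}.
The idea of letting embedded slices control expansion is also due to Veloso and Veloso.

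The saving lies between the natural model and the derivation. In~\cite{VV13} this passage uses
three families of slices, three results about them (Lemmas~4.3 and~4.4 and Corollary~4.1 there),
a chain chosen within the family of irrefutable slices, and co-limits in the category of sketches.
To complete that outline, one must also schedule all requirements along the morphisms of the chain
and check that the co-limit is not zero. Proposition~\ref{prop:main} replaces all of this.
Its list of questions is independent of the answers, so merging names never disturbs it.
Each $\Sigma_c$ is a single explicit quotient, saturated by its definition when $c$ answers the
whole list. No step has to preserve irrefutability.

The method behind that proposition is classical. Witnesses fixed in advance go back to Skolem and
Herbrand~\cite{Her30}, and appear in Henkin's proof~\cite{Hen49}. Cutting a tree of truth values
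at its first conflicts is the semantic-tree proof of Herbrand's theorem~\cite{Rob68,KH69}.
What we add is the adaptation: branching on slices instead of atoms, and sending unused witnesses
to an existing name. By~\eqref{eq:step}, the tree is then itself a derivation, with no Skolem
functions or equality axioms to eliminate.

Other graphical systems have completeness proofs of their own. For nested graph conditions, Lambers
and Orejas~\cite{LO14} and Stoltenow et al.~\cite{SKS24} use tableaux, in which fairness is
ensured by following conditions along a branch. Bonchi et al.~\cite{BDHS25} adapt Henkin's proof
to string diagrams. Their semantics admits the empty universe, which Theorem~\ref{thm:main} shows
to be the right semantics for the printed expansion rule as well.

Our strategy asks many irrelevant questions, and we make no claim about its efficiency. A natural
next step is to find out how far the list can be pruned without losing any refutation.

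\end{document}
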